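\documentclass[11pt]{article}

\usepackage{natbib,amsmath,amsthm,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\defword}[1]{\textbf{\boldmath{#1}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ICE}{\mathcal{P}}
\newcommand{\pred}{\hat{\sigma}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Regret}{Regret}

\begin{document}

\title{Rationalization by Exponential Weights:\\
A Short Proof of the Inverse Equilibrium Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An observer who does not know the players' utilities can still ask that a
prediction of their play have no more regret than the play itself, under
every plausible utility. Waugh, Ziebart and Bagnell showed that the
predictions passing this test are exactly those in the inverse correlated
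equilibrium (ICE) polytope. Their argument rests on strong duality for convex
programs.

We give a proof from first principles whose core is one paragraph long. Along
any minimizing sequence for a certain sum of exponentials, the summands have a
limit point, and that point, normalized, is the required certificate. The
only tools are the Bolzano--Weierstrass theorem and one derivative in one real
variable. The proof covers every non-empty convex set of utilities, in any
dimension. The same device also yields the duality theorem for maximum entropy
ICE.
\end{abstract}

\section{Introduction}

People in strategic situations reveal their actions far more readily than
their motives. We may know which features of an outcome matter to a commuter,
such as time and fuel, with no idea how she trades one against the other. A
cautious prediction of her behavior should make sense however that trade is
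made.

\citet{waugh13} turn this caution into a definition. They call a prediction
\emph{strongly rational} if its regret is at most that of the true behavior
under each utility function in a given convex set. On its face this is an
infinite family of conditions. Their main theorem replaces it by finitely many
convex constraints, the \emph{inverse correlated equilibrium} (ICE) polytope,
and their estimation method is an optimization over that polytope.

The difficulty in the theorem is an exchange of quantifiers. Fix a deviation
from the predicted behavior. Strong rationality says that {\bf for each}
utility function, some deviation from the true behavior gains at least as
much. The polytope demands {\bf a single} mixture of deviations that does so
for all utility functions at once. Duality, minimax and separation theorems
each supply this exchange, but citing one of them moves the work elsewhere.

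In this article we produce the mixture directly. We weight each deviation by
the exponential of its advantage and drive the total weight toward its
infimum. The utility functions that do this may diverge, but the weights stay
bounded and so have a limit point. Adding a utility function multiplies each
weight by a fixed factor, an operation that still makes sense at the limit
point. It cannot lower the total there, and the first-order form of this
statement is the ICE constraint.

We first compare this argument with earlier ones. We then fix notation and
state the results, whose proofs are collected in the Appendix.

\section{Related Work}

The exchange of quantifiers that we need, Lemma~\ref{lem:mix}, is a classical
theorem of the alternative. It goes back to \citet{gordan} for $\R^k$ and to
\citet{ville} for the positive orthant, and for general convex sets it is
contained in the theorem of \citet{fgh}. Three communities have developed
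arguments that bear on it.

Convex analysts usually separate. \citet{waugh11} handle unrestricted
utilities in $\R^k$ by linear programming duality, and \citet{waugh13} handle
the general case by strong duality under Slater's condition. A more economical
route maps the utilities into a space with one coordinate per deviation and
separates the image from the open negative orthant. The image need not be
closed, and the two sets may be at distance zero. Written out, this proof
therefore takes a closure, finds a nearest point, derives its variational
inequality, deals with the contact by a translation or a limit, and checks the
signs of the normal vector. There is also a calculus proof of Gordan's
theorem, associated with Hiriart-Urruty and presented by
\citet[Section~2.2]{borwein}. It observes that a log-sum-exp function is
bounded below and takes a limit of softmax weights along approximate critical
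points. Those points come from a separate result, a weak form of Ekeland's
variational principle that is proved by penalization.

Game theorists know the lemma as a case of the minimax theorem. Elementary
proofs of that theorem proceed by induction \citep{loomis,kneser}, by
eliminating variables \citep{voorneveld}, or by bounding the regret of a
learning algorithm \citep{freund}; \citet{stengel} discusses several of the
shortest. The proofs written for matrix games need a further compactness
argument to reach an arbitrary convex set of utilities.

In machine learning, \citet[Lemma~4.5]{dellapietra} show that the closure of
an exponential family contains a distribution with the empirical feature
means. They optimize over the closure, note that it is invariant under
exponential tilting, and differentiate. Their constraints are equalities and
are known beforehand to be feasible, whereas for us feasibility is the
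conclusion. \citet{collins} apply related ideas to the exponential loss of
boosting, and in finance \citet{rogers} constructs martingale measures by
optimizing exponential utility.

Our proof takes its potential function from the calculus proof of Gordan's
theorem and its tilting step from Della Pietra, Della Pietra and Lafferty.
These are the closest precedents, and we claim neither ingredient, nor the
statement of the lemma, as new. The simplification comes from combining them.
Tilting removes the variational principle from the calculus proof, since
\emph{any} minimizing sequence now serves. It also means that no limit of
utility functions is ever taken, so constraints, non-closed sets and infinite
dimension need no analytic care. Compared with separation, there is no
closure or projection, and the weights are non-negative by construction.
Compared with the game-theoretic proofs, there is no induction, learning rate
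or reduction to a finite game.

\section{Preliminaries}

\subsection*{Notation}

Throughout, $V$ is a real inner product space, for instance a Hilbert space.
The dual cone of $\K\subseteq V$ is
$\K^*=\{x\in V : \inner{x}{w}\ge 0 \text{ for all } w\in\K\}$. We write
$\Delta_S$ for the probability distributions on a finite set $S$. Logarithms
are natural, and $0\log 0=0$.

\subsection*{Game Theory}

We use the model of \citet{waugh13}, omitting the game from the notation. A
game has a finite set $\A$ of \defword{outcomes}. Player $i$ has features
$u_i(a)\in V$ at outcome $a$, and a \defword{utility function} $w\in V$ values
them at $\inner{u_i(a)}{w}$. A \defword{joint strategy} is a distribution
$p\in\Delta_{\A}$.

A finite non-empty set $\Phi$ of \defword{deviations} is given, and each
$f\in\Phi$ has \defword{regret features} $r_f(a)\in V$. In the standard
example $f$ changes the action of one player $i$ and
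$r_f(a)=u_i(f(a))-u_i(a)$, but we allow arbitrary vectors. For a joint
strategy $p$ and a non-empty $\Psi\subseteq\Phi$, put
\[
r_f(p)=\E_{a\sim p}[r_f(a)],\qquad
\Regret_\Psi(p|w)=\max_{f\in\Psi}\,\inner{r_f(p)}{w}.
\]

\section{Rational Predictions in a Matrix Game}

Fix the players' \defword{true behavior} $\sigma\in\Delta_{\A}$ and a
non-empty convex set $\K\subseteq V$ of candidate utility functions. We first
characterize the acceptable predictions, and then the one of greatest entropy.

\subsection{Strong Rationality and the ICE Polytope}

\begin{definition}
A prediction $\pred\in\Delta_{\A}$ is \defword{$\K$-strongly rational} if
$\Regret_\Phi(\pred|w)\le\Regret_\Phi(\sigma|w)$ for every $w\in\K$.
\end{definition}

Each deviation $f$ is assigned a non-empty comparison set
$\Phi_f\subseteq\Phi$. The choice that corresponds to strong rationality is
$\Phi_f=\Phi$.

\begin{definition}[$\K$-ICE Polytope]
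The set $\ICE$ consists of those $\pred\in\Delta_{\A}$ such that, for every
$f\in\Phi$, some $\eta_f\in\Delta_{\Phi_f}$ satisfies
\begin{equation}
r_f(\pred)-\E_{g\sim\eta_f}[r_g(\sigma)]\in-\K^*.
\label{eq:ice}
\end{equation}
\end{definition}

\begin{theorem}
\label{thm:ice}
A prediction $\pred$ lies in $\ICE$ if and only if
\begin{equation}
\inner{r_f(\pred)}{w}\le\Regret_{\Phi_f}(\sigma|w)
\qquad\text{for all } f\in\Phi \text{ and } w\in\K.
\label{eq:rational}
\end{equation}
In particular, when $\Phi_f=\Phi$ for all $f$, the set $\ICE$ consists exactly
of the $\K$-strongly rational predictions.
\end{theorem}

This is Theorem~3 of \citet{waugh13}, together with the version for general
comparison sets in their Lemma~4. They also assume that $V$ is complete, that
$0\in\K$ and that $\K$ has non-empty relative interior; the proof in our
Appendix uses none of these. For $\K=V$, condition~\eqref{eq:ice} is an
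equality and gives their standard polytope. For $\K=\R^k_+$ it is a
coordinatewise inequality and gives their positive polytope.

The proof also says what $\eta_f$ is. It is a limit of logit choice rules,
under which $g$ has probability proportional to $\exp\inner{r_g(\sigma)}{x}$,
with $x$ a non-negative multiple of a candidate utility function.

\subsection{Maximum Entropy and its Dual}

Among the members of $\ICE$, Waugh, Ziebart and Bagnell select the one that
maximizes the entropy $H(p)=-\sum_a p(a)\log p(a)$, and they compute it through
a dual program. Our method establishes this duality as well. Nothing in this
subsection is needed for Theorem~\ref{thm:ice}.

For dual weights $\theta=(\theta_f)_{f\in\Phi}$ in the convex cone
$\Theta=(\K^{**})^\Phi$, let
\[
\rho(\theta)=\sum_{f\in\Phi}\Regret_{\Phi_f}(\sigma|\theta_f),\qquad
\ell_\theta(a)=\sum_{f\in\Phi}\inner{r_f(a)}{\theta_f},\qquad
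Z(\theta)=\sum_{a\in\A}e^{-\ell_\theta(a)}.
\]
The \defword{dual objective} is $D(\theta)=\rho(\theta)+\log Z(\theta)$, and
the prediction made by $\theta$ is $q_\theta(a)=e^{-\ell_\theta(a)}/Z(\theta)$.

\begin{theorem}
\label{thm:dual}
If $\ICE$ is non-empty, then $H$ has a unique maximizer $\pred$ on $\ICE$, and
$H(\pred)=\inf_\Theta D$. Moreover, $q_{\theta^n}\to\pred$ for every sequence
$\theta^n\in\Theta$ with $D(\theta^n)\to\inf_\Theta D$.
\end{theorem}

The hypothesis holds whenever $f\in\Phi_f$ for all $f$, since then
$\sigma\in\ICE$. If $\theta^*$ minimizes $D$, a constant sequence gives
$\pred=q_{\theta^*}$, so we recover Theorem~7 and Lemma~3 of \citet{waugh13}.
Statements of this kind for general maximum entropy problems are obtained from
Fenchel duality by \citet{dudik}. The proof in the Appendix needs no duality
theorem and no constraint qualification.

\section{Rational Predictions in Parameterized Matrix Games}

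Suppose that nature draws the game $\Gamma$ from a distribution $\xi$, and that
a behavior specifies a joint strategy $p^\Gamma$ for each game. Regret and the
conditional ICE polytope are then defined as above from the averaged features
$r^\xi_f(p)=\E_{\Gamma\sim\xi}[r^\Gamma_f(p^\Gamma)]$. The proof of
Theorem~\ref{thm:ice} treats $r_f(\pred)$ and $r_g(\sigma)$ as arbitrary
vectors of $V$. It therefore proves the conditional characterization without
change whenever these averages exist, even for an infinite family of games.

\section{Conclusion}

The equivalence of strong rationality and the ICE constraints follows from
three facts about a finite sum of exponentials. It is at least one when some
exponent is non-negative, its terms are bounded when it is bounded, and
translating its argument rescales each term. Applied to the partition function,
the same tilting argument gives the maximum entropy duality. Both results can
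thus be presented in full using only elementary calculus.

\appendix
\section*{Appendix}

\subsection*{Proof of Theorem~\ref{thm:ice}}

We begin with the exchange of quantifiers.

\begin{lemma}
\label{lem:mix}
Let $\K\subseteq V$ be non-empty and convex, and let $(d_g)_{g\in G}$ be a
finite non-empty family in $V$. If $\max_g\inner{d_g}{w}\ge0$ for every
$w\in\K$, then $\sum_g\eta(g)\,d_g\in\K^*$ for some $\eta\in\Delta_G$.
\end{lemma}

\begin{proof}
Since $\K$ is convex, the cone $C=\{tw : t\ge0,\ w\in\K\}$ is closed under
addition. Let
\[
F(x)=\sum_{g}e^{\inner{d_g}{x}},\qquad \mu=\inf_{x\in C}F(x).
\]
At each $x\in C$ some exponent is non-negative, so $\mu\ge1$. Choose $x_n\in C$
with $F(x_n)\to\mu$. The finitely many terms of $F(x_n)$ are positive and
bounded, so along a subsequence $e^{\inner{d_g}{x_n}}\to\mu\,\eta(g)$ for all
$g$, where $\eta\in\Delta_G$. For any $w\in\K$ and $t\ge0$ we have
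$x_n+tw\in C$, and hence
\[
\mu\;\le\;F(x_n+tw)
\;=\;\sum_g e^{\inner{d_g}{x_n}}\,e^{t\inner{d_g}{w}}
\;\longrightarrow\;\mu\sum_g\eta(g)\,e^{t\inner{d_g}{w}}.
\]
Thus $\sum_g\eta(g)e^{t\inner{d_g}{w}}\ge1$ for all $t\ge0$, with equality at
$t=0$. Its derivative at $t=0$, which is $\sum_g\eta(g)\inner{d_g}{w}$, is
therefore non-negative.
\end{proof}

\begin{proof}[Proof of the theorem]
Fix $f$ and put $d_g=r_g(\sigma)-r_f(\pred)$ for $g\in\Phi_f$.
Condition~\eqref{eq:rational} for this $f$ says that
$\max_g\inner{d_g}{w}\ge0$ for all $w\in\K$. Condition~\eqref{eq:ice} says that
$\sum_g\eta_f(g)\inner{d_g}{w}\ge0$ for all $w\in\K$. The second implies the
first because an average is at most a maximum, and the first implies the
second, for some $\eta_f$, by Lemma~\ref{lem:mix}. When every $\Phi_f$ is
$\Phi$, maximizing over $f$ shows that~\eqref{eq:rational} is $\K$-strong
rationality.
\end{proof}

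\subsection*{Proof of Theorem~\ref{thm:dual}}

We use Gibbs' inequality: for $p,q\in\Delta_{\A}$ we have
$H(p)\le\E_{a\sim p}[-\log q(a)]$, with equality only if $p=q$.

\begin{proof}
Let $p\in\ICE$ and $\theta\in\Theta$. Pairing~\eqref{eq:ice} with
$\theta_f\in\K^{**}$ gives
$\inner{r_f(p)}{\theta_f}\le\Regret_{\Phi_f}(\sigma|\theta_f)$. Summing over
$f$ gives $\E_p[\ell_\theta]\le\rho(\theta)$, so
\begin{equation}
H(p)\le\E_p[-\log q_\theta]=\E_p[\ell_\theta]+\log Z(\theta)\le D(\theta).
\label{eq:weak}
\end{equation}
Hence $\delta=\inf_\Theta D$ is finite and $H\le\delta$ on $\ICE$.

Let $D(\theta^n)\to\delta$, and pass to any subsequence along which
$q_{\theta^n}$ converges, say to $q\in\Delta_{\A}$. Take $s>0$, $t\ge0$ and
$\theta\in\Theta$. Since $\rho$ is a sum of maxima of linear functions,
$\rho(s\theta^n+t\theta)\le s\rho(\theta^n)+t\rho(\theta)$. Also
$Z(s\theta^n+t\theta)=Z(\theta^n)^s\sum_a q_{\theta^n}(a)^s e^{-t\ell_\theta(a)}$.
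Letting $n\to\infty$ in $\delta\le D(s\theta^n+t\theta)$, we obtain
\[
\delta\le s\delta+t\rho(\theta)
+\log\sum_{a:\,q(a)>0}q(a)^s\,e^{-t\ell_\theta(a)}.
\]
Equality holds at $(s,t)=(1,0)$. At that point the derivative of the right side
in $s$ is therefore zero and its derivative in $t$ is non-negative. That is,
\[
H(q)=\delta\qquad\text{and}\qquad\E_q[\ell_\theta]\le\rho(\theta).
\]
Choose $\theta_f=w\in\K\subseteq\K^{**}$ and all other components zero. The
second relation becomes~\eqref{eq:rational} for $q$, so $q\in\ICE$ by
Theorem~\ref{thm:ice}. Thus $q$ maximizes $H$ on $\ICE$, with value $\delta$.

If $p$ is any maximizer, then~\eqref{eq:weak} along the same subsequence gives
$\E_p[-\log q]\le\delta=H(p)$, so $p=q$. The maximizer is therefore unique, and
it is the only limit point of the original sequence $q_{\theta^n}$. As
$\Delta_{\A}$ is compact, that sequence converges to it.
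\end{proof}

\begin{thebibliography}{99}

\bibitem[Borwein and Lewis(2006)]{borwein}
J.~M. Borwein and A.~S. Lewis.
\newblock \emph{Convex Analysis and Nonlinear Optimization: Theory and
Examples}.
\newblock Springer, second edition, 2006.

\bibitem[Collins et~al.(2002)]{collins}
M.~Collins, R.~E. Schapire, and Y.~Singer.
\newblock Logistic regression, AdaBoost and Bregman distances.
\newblock \emph{Machine Learning}, 48:253--285, 2002.

\bibitem[Della~Pietra et~al.(1997)]{dellapietra}
S.~Della~Pietra, V.~Della~Pietra, and J.~Lafferty.
\newblock Inducing features of random fields.
\newblock \emph{IEEE Transactions on Pattern Analysis and Machine
Intelligence}, 19(4):380--393, 1997.
\newblock Numbering as in arXiv:cmp-lg/9506014.

\bibitem[Dud\'{\i}k et~al.(2007)]{dudik}
M.~Dud\'{\i}k, S.~J. Phillips, and R.~E. Schapire.
\newblock Maximum entropy density estimation with generalized regularization
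and an application to species distribution modeling.
\newblock \emph{Journal of Machine Learning Research}, 8:1217--1260, 2007.

\bibitem[Fan et~al.(1957)]{fgh}
K.~Fan, I.~Glicksberg, and A.~J. Hoffman.
\newblock Systems of inequalities involving convex functions.
\newblock \emph{Proceedings of the American Mathematical Society},
8:617--622, 1957.

\bibitem[Freund and Schapire(1999)]{freund}
Y.~Freund and R.~E. Schapire.
\newblock Adaptive game playing using multiplicative weights.
\newblock \emph{Games and Economic Behavior}, 29:79--103, 1999.

\bibitem[Gordan(1873)]{gordan}
P.~Gordan.
\newblock Ueber die Aufl\"osung linearer Gleichungen mit reellen Coefficienten.
\newblock \emph{Mathematische Annalen}, 6:23--28, 1873.

\bibitem[Kneser(1952)]{kneser}
H.~Kneser.
\newblock Sur un th\'eor\`eme fondamental de la th\'eorie des jeux.
\newblock \emph{Comptes Rendus de l'Acad\'emie des Sciences, Paris},
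234:2418--2420, 1952.

\bibitem[Loomis(1946)]{loomis}
L.~H. Loomis.
\newblock On a theorem of von Neumann.
\newblock \emph{Proceedings of the National Academy of Sciences},
32:213--215, 1946.

\bibitem[Rogers(1994)]{rogers}
L.~C.~G. Rogers.
\newblock Equivalent martingale measures and no-arbitrage.
\newblock \emph{Stochastics and Stochastics Reports}, 51:41--49, 1994.

\bibitem[Ville(1938)]{ville}
J.~Ville.
\newblock Sur la th\'eorie g\'en\'erale des jeux o\`u intervient l'habilet\'e
des joueurs.
\newblock In \'E.~Borel, \emph{Trait\'e du calcul des probabilit\'es et de ses
applications}, volume IV.2, pages 105--113. Gauthier-Villars, 1938.

\bibitem[von Stengel(2022)]{stengel}
B.~von Stengel.
\newblock Zero-sum games and linear programming duality.
\newblock arXiv:2205.11196, 2022.

\bibitem[Voorneveld(2024)]{voorneveld}
M.~Voorneveld.
\newblock Von Neumann's minimax theorem through Fourier--Motzkin elimination.
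\newblock arXiv:2408.11504, 2024.

\bibitem[Waugh et~al.(2011)]{waugh11}
K.~Waugh, B.~D. Ziebart, and J.~A. Bagnell.
\newblock Computational rationalization: The inverse equilibrium problem.
\newblock In \emph{Proceedings of the International Conference on Machine
Learning}, 2011. arXiv:1103.5254.

\bibitem[Waugh et~al.(2013)]{waugh13}
K.~Waugh, B.~D. Ziebart, and J.~A. Bagnell.
\newblock Computational rationalization: The inverse equilibrium problem.
\newblock arXiv:1308.3506, 2013.

\end{thebibliography}

\end{document}
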